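# On the Number of Neighbors Needed in Sequential Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

A nearest neighbor classifier can read the labels of the neighbors one at a time and stop once the evidence is sufficient. This article determines how much can be saved in this way. We stop when the Bayesian strength of the leading class crosses a boundary. Let $m$ be the mean number of labels read. Under a regularity condition on near ties between classes, the product of the regret and $m^2$ has an explicit limit, whereas a fixed $k=m$ gives regret of order $1/m$ in smooth problems. The condition holds for smooth problems, and for arbitrary class distributions with almost all prior probabilities. The sample size $n$ must be large relative to $m$; for smooth problems in $R^d$, $m=o(n^{2/(d+4)})$ suffices. With a truncation of Chernoff's boundary, the limit is arbitrarily close to the local minimax bound over all algorithms that acquire labels adaptively, in any order. For smooth problems, this optimality persists when $o(m^{(d+1)/2})$ test observations share their labels, and this threshold is sharp. Optimal orders of $m$ are also derived for Hölder classes with a margin condition.

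**Key Words:** Bayesian strength function; Chernoff's boundary; Label complexity; Local asymptotic minimaxity; Margin condition; Optimal stopping.

## 1. INTRODUCTION

The $k$-nearest neighbor classifier (see Fix and Hodges 1951; Cover and Hart 1967) assigns an observation to the most frequent of $J$ classes among its $k$ nearest training points. Its regret is the amount by which its misclassification rate exceeds the Bayes risk. For smooth populations in $R^d$ and a training sample of size $n$, the regret behaves like $B_1/k+B_2(k/n)^{4/d}$ (see Hall, Park, and Samworth 2008; Samworth 2012). The best order, $n^{-4/(d+4)}$, is therefore obtained by consulting about $n^{4/(d+4)}$ labels for every test observation, although most test observations are easy to classify.

Ghosh (2007) proposed to read the neighbors sequentially. He measured the evidence for each class by a Bayesian strength function, and stopped when no continuation up to a bound $\beta_n$ could change the decision. He observed that points near the class boundary take more steps, and he noted the resemblance to Wald's sequential test. This raises a basic question. *How small can the regret be if only $m$ labels are read on average, and which procedure achieves it?*

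Later theory for local choices of $k$ (see, e.g., Balsubramani et al. 2019; Cannings, Berrett, and Samworth 2020) concerns accuracy as a function of $n$. Nonparametric active learning (see, e.g., Minsker 2012) counts the labels needed to learn a whole classifier. Backurs, Blum, and Gupta (2020) counted the labels needed for a single prediction, in a different setting. Early stopping of a vote has also been studied for ensembles (see, e.g., Kalman and Moscovich 2026) and for language models (see Aggarwal et al. 2023; Huang, Ma, and Zhou 2026). We have not found an answer to the above question in this literature.

This article shows that, for regular problems and sufficiently large samples, the answer in the local minimax sense is

$$\text{regret}\ \sim\ \frac{4(KA)^3}{27\,m^2}.$$

Here $K$ is a universal constant, and $A$, assumed positive in this display, measures the size of the class boundary. A sequential nearest neighbor classifier attains this value up to an arbitrarily small relative error, without knowing $A$. The lower bound applies to every algorithm, even one that chooses where to observe labels and knows the distribution up to one real parameter. For smooth problems, the same classifier attains regret $O(n^{-4/(d+4)})$ from $O(n^{2/(d+4)})$ neighbors on average, the square root of the usual number.

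The stopping problem that defines $K$ is due to Chernoff (1961, 1965) and Bather (1962). Its role for identically distributed observations with a given prior was developed by Moriguti and Robbins (1962), Bickel and Yahav (1972), and Lai (1988). Adusumilli (2022) used diffusion limits to bound adaptive sampling and stopping with two treatments. We build on these ideas. The contributions here are the exact expansion for nearest neighbors with any fixed number of classes, its validity for almost all priors, the matching bound over all label-acquiring algorithms, and the threshold at which sharing labels begins to help. Proofs are given in the Appendix.

## 2. DESCRIPTION OF THE METHODOLOGY

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be iid in $R^d\times\{1,\ldots,J\}$, where $J\ge2$ is fixed. Let $\mu$ be the law of $X_1$, and let $\mathbf p(x)$ be the vector of posterior probabilities, which lies in the simplex $\Pi$. We write $\Delta(x)$ for the difference between its two largest entries, and $\|\cdot\|$ for the maximum norm on $R^J$. Neighbors are ordered by Euclidean distance, with ties broken at random.

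The test observation $X_0$ is independent of the sample. Its law $Q$ is either $\mu$ or $\mu$ conditioned on a set of positive probability. If a procedure reads $N$ labels and returns the class $\hat Y$, we put

$$R=E\{\max_jp_j(X_0)-p_{\hat Y}(X_0)\},\qquad m=E(N).$$

### 2.1 Bayesian Strength and Curtailment

Let $t_{jk}$ be the number of labels equal to $j$ among the first $k$ neighbors. The strength $S_k(j)$ of Ghosh (2007) is the probability that the $j$th coordinate of a Dirichlet$(t_{1k}+1,\ldots,t_{Jk}+1)$ vector is the largest. By his Theorem 1, a most frequent class $l$ has the largest strength. Put $D_k=1-S_k(l)$. Comparing the coordinates in pairs gives

$$\max_{j\ne l}\psi(t_{lk},t_{jk})\le D_k\le\sum_{j\ne l}\psi(t_{lk},t_{jk}),\tag{2.1}$$

where $\psi(k_1,k_2)=P\{\mathrm{Bin}(k_1+k_2+1,1/2)>k_1\}$. For $k_1\ge k_2$, Hoeffding's inequality gives

$$\psi(k_1,k_2)\le\exp\left\{-\frac{(k_1-k_2+1)^2}{2(k_1+k_2+1)}\right\}.\tag{2.2}$$

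Waiting until the decision cannot change saves at most a constant factor. Indeed, the strengths observed up to stage $k$ are at most $1-2^{-k-1}$. If $k\le\beta_n/6$, a challenger that receives all the remaining labels reaches a strength of at least $1-Je^{-2\beta_n/9}$. For large $\beta_n$ this is greater, so the curtailed procedure cannot stop before stage $\beta_n/6$.

### 2.2 Sequential Nearest Neighbor Classifier

A *boundary with exponent* $a>0$ is a nondecreasing, right continuous function $\gamma:(0,\infty)\to(0,1]$ such that $\log\gamma(t)/\log t\to a$ as $t\downarrow0$, and $\gamma=1$ on $[H,\infty)$ for some $H<\infty$. An example is $\gamma(t)=\min(t^a,1)$.

Let $\hat s_k$ be the proportion of the first $k$ neighbors that belong to the two most frequent classes. Given a resolution $u\in(0,1)$, we stop at

$$N=\min\{k\ge1:\ D_k\le\gamma(ku^2\hat s_k^{-1/3})\}\tag{2.3}$$

and return the decision of the $N$-nearest neighbor classifier. Note that $N\le\bar k=\lceil H/u^2\rceil$; we always take $n\ge\bar k$. The quantity $u^3$ will act as the price of one label.

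### 2.3 Choice of the Boundary

Let $W$ be a Brownian motion with drift $\theta$. Consider deciding the sign of $\theta$ at a stopping time $\tau$, when an error costs $|\theta|$ and a unit of time costs one. Define

$$K=\inf\int_{-\infty}^{\infty}\{|\theta|P_\theta(\text{wrong sign})+E_\theta\tau\}\,d\theta,\tag{2.4}$$

where the infimum is over all rules, including randomized ones. A boundary defines the rule

$$\tau_\gamma=\inf\{t>0:\Phi(-|W(t)|/\sqrt t)\le\gamma(t)\},$$

which chooses the sign of $W(\tau_\gamma)$. Let $K_1(\gamma)$ and $K_2(\gamma)$ be the integrals of the two terms in (2.4) for this rule. We use the following classical result of Chernoff (1961, 1965) and Bather (1962).

**Result 1:** *Let $\theta$ have a normal prior, and let $t$ denote the current posterior precision. The Bayes rule stops as soon as the posterior probability of the less likely sign is at most $\gamma^*(t)$, and it then chooses the more likely sign. The function $\gamma^*$ does not depend on the prior. It is positive and nondecreasing, it may be taken right continuous, and $\log\gamma^*(t)/\log t\to3/2$ as $t\downarrow0$.*

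Let $\gamma_H$ equal $\gamma^*$ on $(0,H)$ and one on $[H,\infty)$. It is a boundary with exponent $3/2$, and we show in the Appendix that

$$K\le K_1(\gamma_H)+K_2(\gamma_H)\le(1+H^{-3/2})K.\tag{2.5}$$

### 2.4 Competing Algorithms

A *probing algorithm* is given $X_0,X_1,\ldots,X_n$ and independent randomization, but no labels. It requests labels one at a time, using everything seen so far, until it returns a class. It may ask for any $Y_i$, or for a fresh label drawn from $\mathbf p(x)$ at any point $x$ in the support of $\mu$. Only the labels are counted.

This class contains weighted and adaptive nearest neighbor classifiers, local polynomial methods, and parametric methods with adaptive designs.

## 3. LARGE SAMPLE PROPERTIES

### 3.1 Regular Problems

For $i\ne j$, let $G_{ij}$ be the set of $\mathbf p\in\Pi$ in which both $p_i$ and $p_j$ exceed every other entry. Let $\Pi_{ij}=\{\mathbf p\in G_{ij}:p_i=p_j\}$. We call a problem *regular* if, for all $i\ne j$, the measures

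$$t^{-1}Q\{x:\ \mathbf p(x)\in\cdot\,,\ \ p_i(x)=\max_lp_l(x),\ \ p_i(x)-p_j(x)\le t\}\tag{3.1}$$

converge weakly as $t\downarrow0$ to finite measures $\Gamma_{ij}=\Gamma_{ji}$ concentrated on $\Pi_{ij}$. We then define

$$A=\sum_{i<j}\int(p_i+p_j)^{2/3}\,d\Gamma_{ij}.$$

We call a problem *smooth* if the following conditions hold.

- $Q$ is $\mu$ conditioned on a compact set $\mathcal X_0$. On a bounded open neighborhood $U$ of $\mathcal X_0$, the measure $\mu$ has a $C^1$ density bounded away from zero and $\mathbf p$ is $C^2$, both with bounded derivatives.
- The gradient of $p_i-p_j$ does not vanish on $\mathcal B_{ij}=\{x\in\mathcal X_0:p_i(x)=p_j(x)=\max_lp_l(x)\}$.
- The points of $\mathcal B_{ij}$ that lie on $\partial\mathcal X_0$, or at which a third class ties, have surface measure zero.

**Theorem 1.** *(a) A smooth problem is regular. If $f_Q$ is the density of $Q$, then*

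$$A=\sum_{i<j}\int_{\mathcal B_{ij}}\frac{(p_i+p_j)^{2/3}f_Q}{|\nabla(p_i-p_j)|}\,d\mathrm{Vol}^{d-1}.$$

*(b) Let $F_1,\ldots,F_J$ be arbitrary class distributions on $R^d$. For Lebesgue almost every vector of prior probabilities, the problem with $Q=\mu$ is regular.*

In a regular problem, the difference between the two competing posterior probabilities is locally uniformly distributed near zero. This is why a flat prior is the right one for a random test observation.

### 3.2 Regret and Number of Neighbors

**Theorem 2.** *Let the problem be regular, let $\gamma$ have exponent $a>1$, and let $u\to0$. Suppose that either*

*(i) $n\ge n_0(u)$, for a suitable function $n_0$ depending on the problem and on $H$, or*

*(ii) the problem is smooth and $un^{2/(d+4)}\to\infty$.*

*Then the classifier (2.3) satisfies*

$$R/u^2\to K_1(\gamma)A\qquad\text{and}\qquad um\to K_2(\gamma)A,$$

*and both limits are finite. For a smooth problem, the bounds $R=O(u^2)$ and $m=O(1/u)$ hold whenever $u\ge n^{-2/(d+4)}$.*

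The problem enters both limits through the same factor $A$. Hence one boundary serves all regular problems, whatever the dimension and the number of classes. The choice $u=n^{-2/(d+4)}$ gives the square root saving mentioned in Section 1.

### 3.3 Optimality Among All Probing Algorithms

An algorithm that knows $\mathbf p$ needs no labels, so a lower bound must involve some uncertainty. One real parameter is enough. For a smooth function $\mathbf h:\Pi\to R^J$, define $\Psi_z:\Pi\to\Pi$ by

$$\Psi_z(\mathbf p)_j\propto p_j\exp\{zh_j(\mathbf p)\}.$$

Let $P_z$ be the problem with the same $\mu$ and $Q$ and with posterior probabilities $\Psi_z(\mathbf p(x))$.

**Theorem 3.** *Let the problem be regular and let $\varepsilon>0$. There exist $\mathbf h$ and $B<\infty$ such that, for arbitrary sample sizes,*

$$\liminf_{u\to0}\ \inf\ \sup_{|z|\le Bu}\ \frac{R+u^3m}{u^2}\ \ge\ KA-\varepsilon.$$

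*Here $R$ and $m$ are computed under $P_z$, and the infimum is over all probing algorithms, which may know everything except $z$. If $J=2$, one can take $\mathbf h=(1,-1)$, so that only an additive constant in the log odds is unknown. Moreover, for every $\mathbf h$ and $B$, the limits in Theorem 2 hold uniformly over $|z|\le Bu$.*

**Corollary 1.** *Let the problem be regular with $A>0$. Under (i) or (ii) of Theorem 2, the classifier with boundary $\gamma_H$ satisfies*

$$\lim Rm^2\le(1+H^{-3/2})^3\,\frac{4(KA)^3}{27}.$$

*Conversely, for each $\varepsilon>0$ there exist $\mathbf h$ and $B$ with the following property for all large $m$. Every probing algorithm that reads on average at most $m$ labels under each $P_z$, $|z|\le B/m$, has*

$$\sup_{|z|\le B/m}R\ \ge\ (1-\varepsilon)\,\frac{4(KA)^3}{27\,m^2}.$$

## 4. CLASSIFICATION OF SEVERAL OBSERVATIONS

Suppose that $M$ independent test observations are presented together. A label acquired for one of them can now be used for all the others. Let $R$ be the regret per test observation, and let $m$ be the expected total number of labels acquired, divided by $M$.

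For a smooth problem, let $\mathcal N_\delta$ consist of the problems with the same $\mu$ and $Q$ whose posterior probabilities are within $\delta$ of $\mathbf p$ in the $C^2(U)$ norm. Define

$$V_u(\delta)=\inf\ \sup_{\mathcal N_\delta}\ (R+u^3m)/u^2,$$

where the infimum is over all probing algorithms for the whole batch.

**Theorem 4.** *Let the problem be smooth, let $u\to0$ with $un^{2/(d+4)}\to\infty$, and let $M=M(u)$.*

*(a) If $Mu^{(d+1)/2}\to0$, then*

$$\lim_{\delta\downarrow0}\liminf_{u\to0}V_u(\delta)=\lim_{\delta\downarrow0}\limsup_{u\to0}V_u(\delta)=KA.$$

*Applying (2.3) with boundary $\gamma_H$ to each observation separately attains this value up to the factor $1+H^{-3/2}$.*

*(b) If $Mu^{(d+1)/2}\to\infty$, then $V_u(\delta)\to0$ for every sufficiently small $\delta$.*

When $A>0$, the classifier has $m\asymp1/u$. Thus joint processing gives no first order gain for batches of size $o(m^{(d+1)/2})$, and it gives an unbounded gain for batches of larger order.

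## 5. OTHER MARGIN CONDITIONS

Regular problems with $A>0$ have margin exponent one. For other exponents we determine the optimal order of $m$.

Take $M=1$ and $Q=\mu$. Given $\alpha>0$, $0<\lambda\le1$, and $C_0$, let $\mathcal P$ be the class of problems that satisfy

$$\mu\{x':|x'-x|\le\rho\}\ge\rho^d/C_0,\qquad\|\mathbf p(x)-\mathbf p(y)\|\le C_0|x-y|^\lambda,\qquad\mu\{\Delta\le t\}\le C_0t^\alpha$$

for all $x,y$ in the support of $\mu$, all $\rho\le1$, and all $t>0$. Put

$$\ell_\alpha(\varepsilon)=\begin{cases}\varepsilon^{-(2-\alpha)/(1+\alpha)},&\alpha<2,\\ \log^2(1/\varepsilon),&\alpha=2,\\ \log(1/\varepsilon),&\alpha>2.\end{cases}$$

**Theorem 5.** *The following statements hold with positive constants $c,C$ that do not depend on $n$ or $\varepsilon$.*

*(a) Let $a>(1+\alpha)/2$, let $n$ be large, and let $n^{-\lambda(1+\alpha)/(2\lambda+d)}\le\varepsilon\le1/2$. With $u=\varepsilon^{1/(1+\alpha)}$, the classifier (2.3) has $R\le C\varepsilon$ and $m\le C\ell_\alpha(\varepsilon)$ throughout $\mathcal P$.*

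*(b) Let $\alpha\lambda\le d$, let $C_0$ be sufficiently large, and let $\varepsilon$ be small. Every probing algorithm with $R\le\varepsilon$ throughout $\mathcal P$ has $\sup_{\mathcal P}m\ge c\,\ell_\alpha(\varepsilon)$. If it never reads more than $k$ labels, then $k\ge c\,\varepsilon^{-2/(1+\alpha)}$.*

The smallest $\varepsilon$ allowed in (a) is the rate of Audibert and Tsybakov (2007). For $\alpha>2$, this rate is therefore reached with $O(\log n)$ neighbors on average. Under the conditions of (b), a fixed $k$ has to grow as a power of $n$.

## 6. CONCLUDING REMARKS

The sequential proposal of Ghosh (2007) reads the nearest labels first and measures evidence by a strength function with a uniform prior. In the settings studied here, both choices are asymptotically optimal once curtailment is replaced by a suitable boundary. The change of stopping rule turns a regret of order $1/m$ into one of order $1/m^2$.

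Our cost is the number of labels read, which is the relevant cost when labels are expensive to obtain or to access. We do not count distance computations. If all labels can be processed in advance at no charge, other methods apply (see, e.g., Xue and Kpotufe 2018).

The resolution $u$ must be supplied by the user, and $\gamma^*$ must be computed numerically. Without smoothness, $n_0(u)$ is not explicit. The constant $A$ can be zero, in which case Theorem 2 gives only $R=o(u^2)$ and $m=o(1/u)$. We have not studied small sample performance.

## APPENDIX

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Proof of (2.5):** The first inequality is the definition of $K$. For the second, make the first $\delta$ units of time free, which can only lower the infimum. Under the flat prior, the posterior at time $\delta$ is normal with precision $\delta$. By Result 1, the optimal rule then stops at the first crossing of $\gamma^*$ from time $\delta$ onward.

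By the law of the iterated logarithm, $\tau_{\gamma^*}>0$ almost surely, so this stopping time equals $\tau_{\gamma^*}$ for all small $\delta$. Fatou's lemma gives $K_1(\gamma^*)+K_2(\gamma^*)\le K$.

It follows that $\int P_\theta(\tau_{\gamma^*}>H)\,d\theta\le K/H$. The posterior expected loss of a decision at time $H$ is at most $H^{-1/2}$. Truncation therefore adds at most $KH^{-3/2}$. □

**Proof of Theorem 1:** (a) Near $\mathcal B_{ij}$, use $p_i-p_j$ as one of the local coordinates. The constraints $x\in\mathcal X_0$ and $p_i\ge p_l$ ($l\ne i,j$) are discontinuous only on a part of $\mathcal B_{ij}$ of surface measure zero. By dominated convergence, (3.1) converges to the image under $\mathbf p$ of the measure $f_Q|\nabla(p_i-p_j)|^{-1}d\mathrm{Vol}^{d-1}$ on $\mathcal B_{ij}$. This limit is symmetric in $i,j$ and is concentrated on $\Pi_{ij}$.

(b) Put $F=\sum F_l$ and $g_l=dF_l/dF$, so that $\mathbf g\in\Pi$. We use unnormalized priors $\boldsymbol\pi\in(0,\infty)^J$. Both $p_l=\pi_lg_l/\sum\pi_rg_r$ and $d\mu/dF=\sum\pi_rg_r/\sum\pi_r$ are continuous functions of $\mathbf g$.

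Fix $i\ne j$. Let $\omega$ be the image of $F$, restricted to $\{g_ig_j>0\}$, under $(L,\mathbf g)$, where $L=\log(g_j/g_i)$. Apply Lebesgue's differentiation theorem for measures on the line to a countable dense set of continuous functions on $\Pi$. For almost every $y$, the measures $t^{-1}\omega([y-t,y]\times\cdot)$ and $t^{-1}\omega([y,y+t]\times\cdot)$ then have a common finite weak limit $\omega_y$, which is measurable in $y$. It is concentrated on $\{g_j=e^yg_i\}$. Consequently, the image of $\omega/t$ under $((y-L)/t,\mathbf g)$ converges vaguely to the product of Lebesgue measure and $\omega_y$.

Suppose that $y=\log(\pi_i/\pi_j)$ is such a point. Given $\pi_i$ and $\pi_j$, we have $\omega_y\{\pi_lg_l=\pi_ig_i>0\}=0$ for all but countably many values of each remaining $\pi_l$. By Fubini's theorem, all these properties hold for almost every $\boldsymbol\pi$. The set $E=\{\mathbf g:p_i\ge p_l\text{ for }l\ne i,j\}$ is then a continuity set of $\omega_y$. Finally,

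$$p_i-p_j=(p_i+p_j)\tanh\{(y-L)/2\},$$

and $p_i+p_j\ge1/J$ on the event in (3.1). Hence (3.1) converges to the image under $\mathbf p$ of

$$2(p_i+p_j)^{-1}(d\mu/dF)\,1_E\,d\omega_y.$$

This image is concentrated on $\Pi_{ij}$. Interchanging $i$ and $j$ uses the other side of $y$ and gives the same limit. □

To prove Theorem 2, we need three results on independent labels.

**Result 2:** *Let $U_r$ be the number of heads in $r$ tosses of a fair coin, and let $0<b<2a$. For all $\kappa,u>0$,*

$$P\{\psi(U_r,r-U_r)\le\gamma(J^2ru^2)\text{ for some }1\le r\le\kappa/u^2\}\le C\kappa^{b/2}.$$

**Proof:** Let $I(x)$ be the Kullback–Leibler divergence of Bernoulli$(x)$ from Bernoulli$(1/2)$, and fix a small $\eta>0$.

Let $x=k/r\in(1/2,1)$. A Bin$(r,x)$ variable has median $k$. By Chebyshev's inequality, it lies in $[k,k+2\sqrt{rx(1-x)}]$ with probability at least $1/4$. Since $x(1-x)\log^2\{x/(1-x)\}\le CI(x)$, a change of measure gives

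$$\psi(k,r-k)\ge\tfrac12P(U_r\ge k)\ge\tfrac18e^{-rI(x)-C\sqrt{rI(x)}}\ge ce^{-(1+\eta)rI(x)}.$$

This also holds for $k=r$. For $k\le r/2$, we have $\psi(k,r-k)\ge1/4$. Thus, for $\delta<1/4$, the event $\psi(U_r,r-U_r)\le\delta$ implies $U_r>r/2$ and $rI(U_r/r)\ge(1+\eta)^{-1}\log(c/\delta)$.

The maximal form of Chernoff's bound states that $P\{U_r\ge xr\text{ for some }r\ge r_1\}\le e^{-r_1I(x)}$ for $x>1/2$. Cover $[r_0,2r_0]$ by $O(1/\eta)$ intervals of the form $[r_1,(1+\eta)r_1]$. We obtain

$$P\{\psi(U_r,r-U_r)\le\delta\text{ for some }r\in[r_0,2r_0]\}\le C\delta^{1/(1+\eta)^2},$$

and this is trivial for $\delta\ge1/4$. For small $\eta$, we have $\gamma(t)^{1/(1+\eta)^2}\le Ct^{b/2}$ for all $t>0$. Summing over the dyadic intervals below $\kappa/u^2$ completes the proof. □

We apply Result 2 through the following observation. Suppose that (2.3) stops at stage $k$ and returns $l$. For $j\ne l$, put $r=t_{lk}+t_{jk}$. Then $k/J\le r\le k$ and $\hat s_k\ge1/J$, so (2.1) gives

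$$\psi(t_{lk},r-t_{lk})\le\gamma(J^2ru^2).\tag{A.1}$$

For fixed $r$, the left side decreases in $t_{lk}$. If the labels are independent and we condition on which of them lie in $\{l,j\}$, those labels form a sequence of independent coin tosses.

**Result 3:** *Suppose that the first $\bar k$ labels are independent, with laws $\mathbf q_r$ satisfying $\|\mathbf q_r-\mathbf p\|\le Lu$. Put $\Delta_j=\max_lp_l-p_j$. For $0<b<2a$, there is a constant $C=C(\gamma,J,L,b)$ such that*

$$P(\hat Y=j)\le C(1+\Delta_j/u)^{-b},\qquad E(N)\le\frac{C\log(2+\Delta/u)}{u^2(1+\Delta/u)^2}.$$

*In particular, if $b\ge1$, then $E(\Delta_{\hat Y})\le Cu(1+\Delta/u)^{1-b}$.*

**Proof:** Let class 1 maximize $\mathbf p$. For the first bound, we may assume that $y=\Delta_j/u\ge\max(4L,2)$. Then $q_{r1}-q_{rj}\ge\Delta_j/2$ for every $r$. Choose $b<b'<2a$ and put $\kappa=y^{-2b/b'}$. By (A.1), domination by a fair coin, and Result 2,

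$$P(\hat Y=j,\ N\le\kappa/u^2)\le C\kappa^{b'/2}=Cy^{-b}.$$

A later decision for $j$ requires $t_{jk}\ge t_{1k}$ for some $k>\kappa/u^2$. By Hoeffding's lemma, $\exp\{\Delta_j(t_{jk}-t_{1k})/2+k\Delta_j^2/8\}$ is a supermartingale. Such a decision therefore has probability at most $e^{-\kappa y^2/8}\le Cy^{-b}$.

Since $N\le\bar k$, for the second bound we may assume that $y=\Delta/u\ge\max(4L,2)$. Fix $k\le\bar k$. Except with probability $Je^{-k\Delta^2/32}$, class 1 leads every other class by at least $k\Delta/4$ at stage $k$. In that case, (2.1) and (2.2) give $D_k\le Je^{-k\Delta^2/64}$.

If $k\Delta^2\ge1$, the threshold in (2.3) is at least $\gamma(y^{-2})\ge cy^{-2a-1}$. Thus $P(N>k)\le Je^{-k\Delta^2/32}$ whenever $k\Delta^2\ge C\log y$. Summing over $k$ gives $E(N)\le C\Delta^{-2}\log y$. □

**Result 4:** *Let $u\to0$ and $\mathbf p^u\to\mathbf p\in\Pi_{ij}$. Put $s=p_i+p_j$ and $v=s^{1/3}/u^2$. Suppose that $(p_i^u-p_j^u)/(us^{1/3})\to\theta$, and that the labels are independent with $\max_{r\le\bar k}\|\mathbf q_r-\mathbf p^u\|=o(u)$. If $a>1$, then*

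$$E(N)/v\to E_\theta\tau_\gamma,\qquad\frac{E(\max_lp_l^u-p^u_{\hat Y})}{us^{1/3}}\to|\theta|P_\theta(\text{wrong sign}).$$

**Proof:** We first exclude early stopping. For any class $l$, choose a competitor in $\{i,j\}\setminus\{l\}$. Given that a label belongs to this pair, it equals $l$ with probability at most $1/2+Cu$. By Pinsker's inequality, the first $\kappa/u^2$ tosses of a coin with that bias are within $C\sqrt\kappa$ of fair tosses in total variation. Hence (A.1) and Result 2 give

$$\lim_{\kappa\downarrow0}\limsup_{u\to0}P(N\le\kappa/u^2)=0.\tag{A.2}$$

Extend the labels beyond $\bar k$ with law $\mathbf p^u$, and put $k=\lfloor vt\rfloor$. By the invariance principle, $(t_{ik}-t_{jk})/\sqrt{sv}$ converges to a Brownian motion $W(t)$ with drift $\theta$. Uniformly on compact subsets of $(0,\infty)$, we have $\hat s_k\to s$ in probability, and all other classes fall behind by an amount proportional to $k$. By (2.1), (2.2), and the normal approximation to $\psi$, the process $D_k$ converges jointly to $D(t)=\Phi(-|W(t)|/\sqrt t)$. We pass to an almost surely convergent representation.

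Write $\tau=\tau_\gamma$, which is positive by the law of the iterated logarithm. The function $\gamma$ is upper semicontinuous. On each compact subset of $(0,\tau)$, we therefore have $D(t)>\gamma(t+\eta)+\eta$ for some $\eta>0$.

On the other hand, $D(\tau)\le\gamma(\tau)$. By the strong Markov property, there are times $t>\tau$, arbitrarily close to $\tau$, with $D(t)<D(\tau)$. Together with (A.2) and the monotonicity of $\gamma$, these facts give $N/v\to\tau$ in probability.

Also, $W(\tau)\ne0$ almost surely, since stopping with $D=1/2$ is possible only at the deterministic time when $\gamma$ first reaches $1/2$. Thus the decision converges as well. The variables $N/v$ are bounded, so their means converge. By Result 3, decisions outside $\{i,j\}$ contribute $O(u^b)=o(u)$ to the loss, where we take $b>1$. □

**Proof of Theorem 2:** We allow the posterior probabilities $\mathbf p^u$ to vary with $u$, which will also give the uniformity needed later. Condition on $X_0$, the distances, and the tie-breaking variables. The labels are then independent, and the law $\mathbf q_r$ of the $r$th label is the conditional mean of $\mathbf p^u(X_{(r)})$. We show first that the limits follow from three properties.

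(P1) $Q\{\Delta^u\le t\}\le C(t+u)$ for all $t>0$.

(P2) For $i\ne j$, restrict $Q/u$ to $\{p_i^u=\max_lp_l^u\}$. Its image under $(\mathbf p^u,(p_i^u-p_j^u)/u)$ converges vaguely on $\Pi\times[0,\infty)$ to the product of $\Gamma_{ij}$ and Lebesgue measure.

(P3) For some $\delta_u\to0$, we have $\max_{r\le\bar k}\|\mathbf q_r-\mathbf p^u(X_0)\|\le\delta_uu$ with probability $1-o(u^2)$.

The exceptional event in (P3) contributes $o(u^2)$ to $R$ and $o(1)$ to $m$. Choose $2<b<2a$. By Result 3, (P1), and a dyadic decomposition, the points with $\Delta^u>Bu$, where $B\ge2$, contribute at most $CB^{2-b}$ to $R/u^2$ and at most $CB^{-1}\log B$ to $um$.

Consider the points with $\Delta^u\le Bu$. By (P2), those for which $\mathbf p^u$ lies outside a suitable compact subset of $\bigcup G_{ij}$ have mass at most an arbitrarily small multiple of $u$. By Result 3, their contributions are correspondingly small. On the compact subset, we apply Result 4 and (P2). The two orders of each pair supply the two signs of $\theta$, and the scaled gap is $s^{1/3}\theta$. Letting $B\to\infty$ gives

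$$\frac R{u^2}\to\sum_{i<j}\int s^{2/3}d\Gamma_{ij}\int|\theta|P_\theta(\text{wrong sign})\,d\theta,\qquad um\to\sum_{i<j}\int s^{2/3}d\Gamma_{ij}\int E_\theta\tau_\gamma\,d\theta.$$

The bounds of Result 3 pass to the limits in Result 4, so both integrals in $\theta$ are finite. It remains to verify the three properties.

*A fixed problem.* Regularity gives (P1) and (P2).

In case (i), we use the fact that $E\|\mathbf p(X_{(r)})-\mathbf p(X_0)\|\to0$ as $n\to\infty$, for each fixed $r$ and every distribution on $R^d$ (see Stone 1977). Choose $n_0(u)$ so that the sum of these expectations over $r\le\bar k$ is at most $u^5$ for all $n\ge n_0(u)$. Markov's inequality gives (P3) with $\delta_u=u$.

For a smooth problem, a ball of radius $\rho=C(\bar k/n)^{1/d}$ centered in $\mathcal X_0$ has mass at least $4\bar k/n$. It contains the first $\bar k$ neighbors except with probability $e^{-\bar k}$. In a spherical average the linear term of $\mathbf p$ cancels, and the density has relative variation $O(\rho)$. Hence

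$$\max_{r\le\bar k}\|\mathbf q_r-\mathbf p(X_0)\|\le C\rho^2.\tag{A.3}$$

This is $o(u)$ in case (ii). It is $O(u)$ when $u\ge n^{-2/(d+4)}$, and then Result 3 and (P1) give the last assertion of the theorem.

*The problems $P_z$ with $|z|\le Bu$.* We have $\Psi_z(\mathbf p)=\mathbf p+z\,\mathbf e(\mathbf p)+O(z^2)$ for a Lipschitz function $\mathbf e$. This preserves (P1). In both cases (i) and (ii), the conditional means of $\|\mathbf p(X_{(r)})-\mathbf p(X_0)\|$ are uniformly $o(1)$ with probability $1-o(u^2)$, so (P3) is preserved too.

Along a subsequence on which $z/u$ converges, the signed scaled gap on $G_{ij}$ is shifted by a continuous function of $\mathbf p$, up to an error $o(1)$. The limiting measure of that gap is translation invariant, because $\Gamma_{ij}=\Gamma_{ji}$. Points near triple ties remain negligible. This gives (P2).

*Problems converging to a smooth problem in $C^2(U)$.* The bound (A.3) holds uniformly. The local coordinates used for Theorem 1(a) converge in $C^1$, and the same argument gives (P1) and (P2). □

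For the lower bounds we need two more results. Let $K(B)$ be the infimum in (2.4) when the integral is restricted to $[-B,B]$.

**Result 5:** *$K(B)\to K$ as $B\to\infty$.*

**Proof:** Clearly $K(B)\le K$. For the converse, we begin with a preliminary stage. Inspect $W$ at the times $2^{-j}$, $j\ge j_0$, and stop with the sign of $W$ if $|W(2^{-j})|\ge4\sqrt{j2^{-j}}$. Almost surely only finitely many of these inequalities hold, so the stage is well defined.

A wrong crossing at time $2^{-j}$ has probability at most $\exp(-8j-\theta^22^{-j-1})$. Also, $\int P_\theta\{|W(t)|<x\}\,d\theta=2x/t$. The integrated loss and duration of this stage are therefore at most

$$\sum_{j\ge j_0}\left(2^{j+1}e^{-8j}+8\sqrt{j2^{-j}}\right).$$

If the stage does not stop, apply to the subsequent increments a rule that is within $1/B$ of $K(B)$, truncated at time $B^2$. For $|\theta|\le B$, truncation increases the risk by a factor of at most $1+1/B$. The remaining values of $\theta$ contribute at most

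$$\int_{|\theta|>B}(|\theta|+B^2)\,P_\theta\{|W(2^{-j_0})|<4\sqrt{j_02^{-j_0}}\}\,d\theta,$$

which tends to zero as $B\to\infty$. Now let $j_0\to\infty$. □

Let $\mathcal K$ be a compact subset of the disjoint union $\bigcup_{i<j}G_{ij}$. Choose a smooth function $0\le\chi\le1$ with compact support in this union and with $\chi=1$ on $\mathcal K$. On $G_{ij}$, $i<j$, put

$$h_i=-h_j=\chi/\sqrt{p_i+p_j},$$

and let all remaining values of $\mathbf h$ be zero. Then $\sum_lp_lh_l^2\le1$ everywhere. For $J=2$, take $\mathcal K=\Pi$ and $\chi=1$.

For a point $x$ with $\mathbf p(x)\in\mathcal K\cap G_{ij}$, write

$$s=p_i(x)+p_j(x),\qquad v=s^{1/3}/u^2,\qquad\vartheta=\{p_i(x)-p_j(x)\}/(us^{1/3}).$$

**Result 6:** *Fix $B_0$ and $B$, and let $x$ be such a test point with $|\vartheta|\le B$. Suppose that a label at $x'$ has law $\Psi_{z\phi(x')}(\mathbf p(x'))$, where $z=\theta/\sqrt v$, and $\phi$ is a known function with $0\le\phi\le1$ and $\phi(x)=1$. Let $N$ count the labels requested where $\phi>0$. As $u\to0$, uniformly in $x$, $\phi$, and the probing algorithm,*

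$$\int_{|\theta+\vartheta|\le B_0}E_\theta(\text{regret at }x+u^3N)\,d\theta\ge us^{1/3}\{K(B_0)-o(1)\}.$$

**Proof:** Labels at points where $\phi=0$ can be simulated, so we treat them as randomization. The perturbed gap at $x$ is

$$p_i-p_j+z\sqrt s+O(u^2)=us^{1/3}\{\theta+\vartheta+O(u)\}.$$

For small $u$, the classes $i$ and $j$ remain the two most probable ones at $x$, and we may assume that one of them is returned. Since $u^3N=us^{1/3}N/v$, it suffices to bound the integral of

$$E_\theta\{|\theta+\vartheta|\,1(\text{wrong sign for }\theta+\vartheta)+N/v\}.\tag{A.4}$$

Truncating the algorithm after $\lceil H'v\rceil$ labels increases (A.4) by a factor of at most $1+B_0/H'$. As $H'$ is arbitrary, we may assume this truncation.

Under $\theta=0$, let $\xi_r$ be the score for $z$ of the $r$th requested label. The scores are bounded martingale differences with conditional variances $\sigma_r^2\le1$. Put

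$$Z=v^{-1/2}\sum_{r\le N}\xi_r,\qquad V=v^{-1}\sum_{r\le N}\sigma_r^2\le N/v.$$

By Taylor's theorem, the log likelihood ratio of the whole record of requests and answers is $\theta Z-\theta^2V/2+O(u)$, uniformly for bounded $\theta$.

We generate this record by Skorokhod embedding (see Hall and Heyde 1980, Appendix I). At step $r$, run a standard Brownian motion $W$ for a randomized stopping time until its increment has the conditional law of $\xi_r/\sqrt v$. The duration has conditional mean $\sigma_r^2/v$ and conditional second moment $O(v^{-2})$. Then draw the label from its law given the score.

The total duration $T$ is a randomized stopping time, at which the decision is known. We have $Z=W(T)$ and $E(T-V)^2=O(1/v)$. Thus the event $G=\{|T-V|\le v^{-1/4}\}$ has probability tending to one.

For small $u$, the event $G$ is determined by time $T'=\min(T,H'+1)$, and $T'=T$ on $G$. The Brownian likelihood ratio at time $T'$ has bounded second moment, so $G$ also has probability tending to one under every bounded drift. On $G$, the likelihood ratio of the record is $\{1+o(1)\}\exp\{\theta W(T')-\theta^2T'/2\}$, and $N/v\ge T'-o(1)$.

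Hence (A.4) is at least the risk, under drift $\theta$, of a Brownian rule that stops at $T'$, less $o(1)$. Adding the known drift $\vartheta$ turns this into a rule for the sign of the drift $\theta+\vartheta$. Its integrated risk is at least $K(B_0)$. All error terms were uniform. □

**Proof of Theorem 3:** Let $z$ be uniform on $[-Bu,Bu]$. For a given test point, $\theta=z\sqrt v$ is then uniform on $[-Bs^{1/6},Bs^{1/6}]$. Let $\Lambda$ be the set of $x$ for which $\mathbf p(x)$ lies in the interior $\mathcal K^\circ$ of $\mathcal K$ relative to $\Pi$, and $|\vartheta|<Bs^{1/6}-B_0$.

By Result 6 with $\phi=1$, the average of $R+u^3m$ over $z$ is at least

$$\{K(B_0)-o(1)\}\int_\Lambda\frac{us^{1/6}}{2B}\,dQ.\tag{A.5}$$

By (P2) for the unperturbed problem, the lower limit of (A.5) divided by $u^2$ is at least

$$K(B_0)\sum_{i<j}\int_{\mathcal K^\circ}s^{2/3}\left(1-\frac{B_0}{Bs^{1/6}}\right)d\Gamma_{ij}.$$

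Here $s\ge2/J$. By Result 5, this exceeds $KA-\varepsilon$ if we choose first $B_0$ and $\mathcal K$, and then $B$, large enough. The uniformity assertion was established in the proof of Theorem 2. □

**Proof of Corollary 1:** Theorem 2 gives $Rm^2\to K_1K_2^2A^3$. By the inequality of arithmetic and geometric means, $K_1K_2^2\le4(K_1+K_2)^3/27$. The first assertion now follows from (2.5).

For the converse, apply Theorem 3 with a sufficiently small error and $u=2KA/(3m)$. For this choice, $KAu^2-u^3m=4(KA)^3/(27m^2)$. □

**Proof of Theorem 4:** (a) The upper bound follows from the last part of the proof of Theorem 2, together with (2.5) and $H\to\infty$.

For the lower bound, fix $\delta>0$, and take $\mathbf h$, $B_0$, $B$, and $\Lambda$ as above. Choose $w\to0$ such that $u/w^2\to0$ and $Muw^{d-1}\to0$. Partition $R^d$ into cubes $\mathcal C$ of side $w$. Since the gradients do not vanish on the class boundaries, $Q(\Lambda\cap\mathcal C)\le Cuw^{d-1}$ for every cube.

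Let $0\le\phi_{\mathcal C}\le1$ be rescaled copies of one smooth function, each supported inside its cube and equal to one on a fraction $1-\eta$ of it. By averaging over translations of the partition, we can arrange that the sets $\{\phi_{\mathcal C}=1\}$ carry at least a fraction $1-\eta$ of the integral in (A.5).

Take independent variables $z_{\mathcal C}$, uniform on $[-Bu,Bu]$, and put $z(x)=\sum z_{\mathcal C}\phi_{\mathcal C}(x)$. The function $\Psi_{z(x)}(\mathbf p(x))$ is within $O(u/w^2)$ of $\mathbf p$ in $C^2(U)$. These problems therefore belong to $\mathcal N_\delta$ for small $u$.

Call a test point *isolated* if it lies in $\Lambda\cap\{\phi_{\mathcal C}=1\}$ for some cube, and no other test point lies in $\Lambda\cap\mathcal C$. Given the first requirement, the second has probability at least $1-CMuw^{d-1}=1-o(1)$. Charge to each isolated point its own regret and the price of all labels requested in its cube. No label is charged twice.

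Condition on the test points and on the parameters of the other cubes, and apply Result 6 with $\phi=\phi_{\mathcal C}$. Summing over the $M$ test points shows that the average of $R+u^3m$ is at least $1-\eta-o(1)$ times (A.5). Since $\eta$ and $\varepsilon$ are arbitrary, $\liminf V_u(\delta)\ge KA$.

(b) Fix $\eta\in(0,1)$ and put $u'=\eta u$. Use only the first $n'=\lceil(u')^{-(d+4)/2}\rceil$ training points, which are available for small $u$. Apply (2.3) with resolution $u'$ and exponent $a>1$ to each test point, and store the labels that have been read.

For small $\delta$, the bounds (P1) and (A.3) hold uniformly on $\mathcal N_\delta$, now with $\rho\asymp\sqrt{u'}$. Result 3 gives $R\le C\eta^2u^2$.

Apart from events of probability $e^{-\bar k}$, test points with $\Delta\le\rho$ read only training points within distance $\rho$ of $\{x\in\mathcal X_0:\Delta(x)\le\rho\}$. That region has mass $O(\rho)$, so it contains $O(n'\rho)$ training points on average. By Result 3, test points with $\Delta>\rho$ contribute $O\{\rho^{-1}\log(1/u')\}$ to $m$. Thus, for fixed $\eta$,

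$$m=O\{u^{-(d+3)/2}/M+u^{-1/2}\log(1/u)\}=o(1/u).$$

It follows that $\limsup V_u(\delta)\le C\eta^2$, and $\eta$ is arbitrary. □

**Proof of Theorem 5:** (a) Except with probability $e^{-\bar k}$, the first $\bar k$ neighbors are within $C(\bar k/n)^{1/d}$ of $X_0$. Since $u\ge n^{-\lambda/(2\lambda+d)}$, their label laws are then within $Cu$ of $\mathbf p(X_0)$. Apply Result 3 with $1+\alpha<b<2a$ and decompose $\Delta/u$ dyadically. The exceptional event is negligible, and we obtain

$$R\le Cu^{1+\alpha}\sum_{l\ge0}2^{l(1+\alpha-b)},\qquad m\le C\sum_{0\le l\le\lceil\log_2(1/u)\rceil}(l+1)(2^lu)^{\alpha-2}.$$

These are $O(\varepsilon)$ and $O\{\ell_\alpha(\varepsilon)\}$.

(b) Let $\mu$ be uniform on the union of the shells $T_l=\{4^{-l}/2\le|x|\le4^{-l}\}$, $l\ge0$. Their masses are $w_l=(1-4^{-d})4^{-ld}$. Put $\Delta_l=4^{-ld/\alpha}/2$. For signs $\sigma_l=\pm1$, set

$$p_1=1-p_2=(1+\sigma_l\Delta_l)/2\quad\text{on }T_l,$$

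and let $p_1(0)=p_2(0)=1/2$.

These problems belong to $\mathcal P$ when $C_0$ is large. The shell $T_l$ is at distance at least $4^{-l-1}$ from all smaller shells, so $\alpha\lambda\le d$ gives the Hölder condition. Also, $\mu\{\Delta\le t\}\le(2t)^\alpha$. A ball of radius $\rho\le2\cdot4^{-l}$ centered in $T_l$ has a fixed fraction of its volume in $T_l$. A larger one contains the ball of radius $\rho/2$ about the origin. This gives the lower bound on the masses of balls.

Give the signs independent uniform distributions. Let $e_l$ and $m_l$ be the probability of missing the Bayes class and the mean number of labels, averaged over the signs and over $X_0\in T_l$.

Reversing $\sigma_l$ changes the law of each label by a Kullback–Leibler divergence of at most $3\Delta_l^2$. The two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$ (see Tsybakov 2009, Chapter 2). By the chain rule and Jensen's inequality,

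$$e_l\ge\tfrac14\exp(-3\Delta_l^2m_l).$$

Since $w_l\Delta_le_l\le\varepsilon$ and $w_l\asymp\Delta_l^\alpha$, we obtain

$$m_l\ge(3\Delta_l^2)^{-1}\log_+(c\Delta_l^{1+\alpha}/\varepsilon).$$

Multiplying by $w_l$ and summing gives $\sup_{\mathcal P}m\ge c\,\ell_\alpha(\varepsilon)$. Finally, choose the largest $l$ with $c\Delta_l^{1+\alpha}\ge2\varepsilon$. If $N\le k$, then $k\ge m_l\ge c\,\varepsilon^{-2/(1+\alpha)}$. □

## REFERENCES

Adusumilli, K. (2022), "How to Sample and When to Stop Sampling: The Generalized Wald Problem and Minimax Policies," preprint.

Aggarwal, P., Madaan, A., Yang, Y., and Mausam (2023), "Let's Sample Step by Step: Adaptive-Consistency for Efficient Reasoning and Coding With LLMs," in *Proceedings of the Conference on Empirical Methods in Natural Language Processing*.

Audibert, J.-Y., and Tsybakov, A. B. (2007), "Fast Learning Rates for Plug-in Classifiers," *The Annals of Statistics*, 35, 608–633.

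Backurs, A., Blum, A., and Gupta, N. (2020), "Active Local Learning," in *Proceedings of the Conference on Learning Theory*.

Balsubramani, A., Dasgupta, S., Freund, Y., and Moran, S. (2019), "An Adaptive Nearest Neighbor Rule for Classification," *Advances in Neural Information Processing Systems*, 32.

Bather, J. A. (1962), "Bayes Procedures for Deciding the Sign of a Normal Mean," *Proceedings of the Cambridge Philosophical Society*, 58, 599–620.

Bickel, P. J., and Yahav, J. A. (1972), "On the Wiener Process Approximation to Bayesian Sequential Testing Problems," in *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1.

Cannings, T. I., Berrett, T. B., and Samworth, R. J. (2020), "Local Nearest Neighbour Classification With Applications to Semi-Supervised Learning," *The Annals of Statistics*, 48, 1789–1814.

Chernoff, H. (1961), "Sequential Tests for the Mean of a Normal Distribution," in *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. 1, 79–91.

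——— (1965), "Sequential Tests for the Mean of a Normal Distribution III (Small t)," *The Annals of Mathematical Statistics*, 36, 28–54.

Cover, T. M., and Hart, P. E. (1967), "Nearest Neighbor Pattern Classification," *IEEE Transactions on Information Theory*, 13, 21–27.

Fix, E., and Hodges, J. L. (1951), "Discriminatory Analysis—Nonparametric Discrimination: Consistency Properties," Report 4, US Air Force School of Aviation Medicine, Randolph Field.

Ghosh, A. K. (2007), "On Nearest Neighbor Classification Using Adaptive Choice of k," *Journal of Computational and Graphical Statistics*, 16, 482–502.

Hall, P., and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, New York: Academic Press.

Hall, P., Park, B. U., and Samworth, R. J. (2008), "Choice of Neighbor Order in Nearest-Neighbor Classification," *The Annals of Statistics*, 36, 2135–2152.

Huang, J., Ma, W., and Zhou, Z. (2026), "Optimal Bayesian Stopping for Efficient Inference of Consistent LLM Answers," arXiv:2602.05395.

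Kalman, J., and Moscovich, A. (2026), "Optimized Sequential Testing for Binary Ensemble Classifiers," arXiv:2606.15237.

Lai, T. L. (1988), "Nearly Optimal Sequential Tests of Composite Hypotheses," *The Annals of Statistics*, 16, 856–886.

Minsker, S. (2012), "Plug-in Approach to Active Learning," *Journal of Machine Learning Research*, 13, 67–90.

Moriguti, S., and Robbins, H. (1962), "A Bayes Test of 'p ≤ 1/2' Versus 'p > 1/2'," *Reports of Statistical Application Research, Union of Japanese Scientists and Engineers*, 9, 39–60.

Samworth, R. J. (2012), "Optimal Weighted Nearest Neighbour Classifiers," *The Annals of Statistics*, 40, 2733–2763.

Stone, C. J. (1977), "Consistent Nonparametric Regression," *The Annals of Statistics*, 5, 595–620.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Xue, L., and Kpotufe, S. (2018), "Achieving the Time of 1-NN, but the Accuracy of k-NN," in *Proceedings of the International Conference on Artificial Intelligence and Statistics*.
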